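# Exact Parameter Posterior Sampling at Finite Expected Cost for Partially Observed Degenerate Diffusions: One Derivative versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the posterior of a static parameter of a diffusion observed with noise at finitely many times, and ask whether it can be sampled with no discretization error at finite expected cost. The diffusion may be degenerate, its coefficients are known only through point evaluations, and the observation densities are bounded above and away from zero. In dimension at least seven, we prove that every algorithm that is exact for all coefficients with bounded continuous first derivatives makes an infinite expected number of evaluations on some such model. Thus the global Lipschitz condition used for multilevel particle MCMC does not permit exact sampling at finite expected cost, and ellipticity cannot be dropped from recent exact simulation results, even if only the parameter is wanted. Conversely, suppose that the first derivatives of the coefficients and observation densities are bounded and Hölder continuous with exponent above $4/7$. We then construct, in every dimension, an exact sampler with finite expected work. It rests on a multilevel identity whose terms are surely bounded by a power of the step size greater than one. All constants depend on the dimension and the number of observations.

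## 1 Introduction

Hidden Markov models driven by a diffusion appear in finance, molecular dynamics and data assimilation; see [7] for background. Often the noise enters only some coordinates, as when the state contains both a position and a velocity. We study such models for a fixed data record, with the aim of inferring a static parameter $\theta$.

Jasra, Kamatani, Law and Zhou [14] start from the premise that the diffusion has to be discretized. They assume globally Lipschitz coefficients and Lipschitz observation densities bounded above and below, with no ellipticity. They combine particle MCMC [2] with the multilevel identity [11]
$$p_L=p_0+\sum_{l=0}^{L-1}(p_{l+1}-p_l),\tag{1}$$
where $p_l$ is the quantity of interest at step size $h_l=2^{-l}$. For the Euler scheme, under a mixing condition, they obtain mean square error $\epsilon^2$ at cost $\mathcal O(\epsilon^{-2}\log^2\epsilon)$. They name the removal of the discretization bias as the eventual goal.

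Two lines of work have approached that goal. The first randomizes the level in (1), following [19]. Chada et al. [8] use this to obtain MCMC estimates whose limit has no discretization bias, with an analysis for twice differentiable, uniformly elliptic coefficients. The second is exact simulation. It was long confined to diffusions reducible to unit volatility [3], and the general method of [6] has infinite expected cost. Recently Blanchet, Jin and Liu [5] achieved finite expected cost for all uniformly elliptic diffusions with bounded coefficients and bounded continuous first derivatives. For those models, rejection from the prior gives exact posterior draws.

Without ellipticity the hidden states cannot in general be simulated exactly, since they may contain the value of an unknown integral. This does not decide the question for $\theta$. Its posterior involves the diffusion only through an expectation, and one can often flip a coin with a given mean without being able to compute that mean.

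In this article we show that the answer depends on smoothness. Assume throughout that the observation densities are bounded above and away from zero.

* With one bounded continuous derivative and dimension $d\ge7$, no exact sampler has finite expected cost on every model. Nor does any bounded, non-negative, unbiased likelihood estimator (Theorem 3.1).
* If the coefficients and observation densities have Hölder smoothness $r>11/7$, both exist, in every dimension and with no non-degeneracy condition (Theorem 3.2).

For $d\ge7$ this settles every integer order of smoothness. In particular, for exact sampling at finite expected cost, the premise of [14] is a theorem under their Lipschitz condition.

The obstruction is as follows. A Brownian path in $\mathbb R^3$ visits about $\delta^{-2}$ cubes of side $\delta$. A Lipschitz bump of the diffusion coefficient in one visited cube moves an otherwise frozen coordinate by about $\delta^2$. An exact algorithm must therefore spend effort at every scale $\delta$, looking for bumps near the support of the process. If that support is hard to locate, these efforts add up over the scales. Hiding bumps is a classical device [18]. The closest impossibility results we know are [13, 17], which concern algorithms fed with i.i.d. inputs rather than with evaluations of their choice.

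For the positive result, suppose the $l$th difference in (1) has an unbiased estimate bounded by $R_l$, at cost $C_l$. Drawing $l$ with probability proportional to $R_l$ gives a bounded estimate, whose expected cost is finite if $\sum R_lC_l<\infty$. With $C_l\asymp h_l^{-1}$, we need an order greater than one. Euler couplings give order $1/2$ and antithetic couplings [12] give order one, both only in mean square. We obtain an order above one with a sure bound.

Several ingredients are borrowed: derivative-free schemes [15], randomized quadrature within a step [16], Davie's substitute for the Lévy area [9, 10], refinement of one randomly chosen step [1], and importance sampling guided by a Lyapunov function [4].

Section 2 gives the model and the rules for counting cost. Section 3 describes the method and states the results. Section 4 proves the lower bound. The appendices contain the estimates behind the method.

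## 2 Model

Let
$$dX_t=a_\theta(X_t)\,dt+b_\theta(X_t)\,dW_t,\qquad X_0\sim\mu_\theta,$$
where $X_t\in\mathbb R^d$, $W$ is a $d$-dimensional Brownian motion, and $\theta\in\Theta$ has prior $\pi_0$. Given $X$, the observations are independent and $Y_k$ has density $g_\theta(X_k,\cdot)$. All objects are measurable in $\theta$. For fixed data $y_1,\dots,y_n$, the likelihood and posterior are
$$p(\theta)=\mathbb E_\theta\Big[\prod_{k=1}^ng_\theta(X_k,y_k)\Big],\qquad \pi(d\theta)\propto p(\theta)\,\pi_0(d\theta).$$
We also write $\pi$ for the joint posterior of $(\theta,X_{0:n})$.

Vectors, matrices and tensors carry the Euclidean norm. For $r\in[1,2]$, let $\mathcal C^r(K)$ be the set of continuously differentiable maps $u$ with $|u(0)|\le K$ and $|Du|\le K$, and, if $r>1$,
$$|Du(x)-Du(x')|\le K|x-x'|^{r-1}.$$
Linear growth is allowed. Fix $d$, $n$ and $K\ge1$, and let $\mathcal M_r$ be the class of models satisfying the following.

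**(A1)** For all $\theta$ and $k$, the maps $a_\theta$, $b_\theta$ and $g_\theta(\cdot,y_k)$ belong to $\mathcal C^r(K)$.

**(A2)** For all $\theta$, $x$ and $k$, $K^{-1}\le g_\theta(x,y_k)\le K$.

**(A3)** For all $q\ge1$, $\sup_\theta\mathbb E_\theta|X_0|^q<\infty$.

An *algorithm* knows $d,n,K,r$ and can sample from $\pi_0$ and $\mu_\theta$. It learns about $a$, $b$ and $g$ by evaluating them at points that it chooses adaptively and at random. It must stop almost surely.

Let $N$ be the number of evaluations of $a$ and $b$. The *work* counts all function evaluations, random draws and real operations (arithmetic, comparison, integer part, exponential and logarithm), much as in [5]. Our lower bound charges only $N$, and holds even if each evaluation also returns first derivatives. Our upper bound charges all work and uses function values only.

## 3 Method and Analysis

### 3.1 Method

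Let $r>1$. Fix $\theta$ and the initial state, and drop $\theta$ from the notation. We wish to estimate $\mathbb E f(X_0,\dots,X_n)$ for a function $f$ of class $\mathcal C^r$.

Keep $n+1$ copies of the state and freeze the $k$th copy at time $k$. The problem becomes that of estimating $\mathbb Ef(X_n)$ for a diffusion in $\mathbb R^D$, $D=d(n+1)$, started at a point $x_0$. Its coefficients, still called $a$ and $b$, change only at integer times. No step below straddles an integer, so we suppress this dependence.

Constants $C$ may change from line to line. They can be computed from $d,n,r$ and the $\mathcal C^r$ bounds of $a,b,f$.

#### 3.1.1 Smoothing

Let $\beta$ be the centred tensor-product B-spline of degree four on $\mathbb R^D$. It is non-negative, compactly supported and three times continuously differentiable. Moreover $\sum_\nu\beta(x-\nu)=1$ and $\sum_\nu\nu\beta(x-\nu)=x$, with sums over $\mathbb Z^D$. For $\eta\in(0,1]$ put
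$$u^\eta(x)=\sum_{\nu}u(\eta\nu)\,\beta(x/\eta-\nu).$$
This function and its first three derivatives can be evaluated with bounded work. For $u\in\{a,b,f\}$,
$$|u^\eta-u|\le C\eta^r,\qquad u^\eta\in\mathcal C^r(C),\qquad |D^ju^\eta|\le C\eta^{r-j}\quad(j=2,3).\tag{2}$$

To see this, subtract from $u$ its tangent map at $x$, which the spline reproduces. What remains is at most $C\eta^r$ at the grid points involved. This gives the first and last bounds, and also $|Du^\eta-Du|\le C\eta^{r-1}$. The Hölder bound follows from this estimate at distances above $\eta$, and from the bound on $D^2u^\eta$ at smaller distances. Note also that $\inf f\le f^\eta\le\sup f$.

#### 3.1.2 One step

In this subsection $a,b$ stand for $a^\eta,b^\eta$, and $b_j$ is the $j$th column of $b$.

A step uses $\zeta=(U,w,z,z',\Lambda)$, whose components are independent. Here $U$ is uniform on $[0,1]$, the vectors $w,z,z'$ are standard Gaussian in $\mathbb R^d$, and $\Lambda$ is antisymmetric with i.i.d. standard Gaussian entries above the diagonal. Set
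$$s=1-U^2,\qquad v=sw+U\sqrt s\,z,\qquad v'=Uw-\sqrt s\,z,$$
$$J_{ij}=\tfrac12(w_iw_j-\delta_{ij})+\tfrac1{\sqrt{12}}(z'_iw_j-w_iz'_j+\Lambda_{ij}),$$
$$H_{ijk}(w)=w_iw_jw_k-\delta_{ij}w_k-\delta_{ik}w_j-\delta_{jk}w_i.$$

For a function $\psi$ on $[0,1]\times\mathbb R^d$, write $\psi_0=\psi(0,0)$ and $\psi_i=\psi(0,e_i)-\psi_0$. For vector-valued and matrix-valued $\psi$ respectively, define the linear rules
$$T(\psi)=\psi_0+2U\{\psi(s,v)-\psi_0\},$$
$$R(\psi)=\psi_0w+\sum_{i,j}\psi_ie_jJ_{ij}+2\Big\{\psi(s,v)-\psi_0-\sum_iv_i\psi_i\Big\}v'.$$
They have the same conditional means as a time integral and an Itô integral along a Brownian path ending at $w$ (Lemma B.1).

Given $x$ and $h\le1$, put
$$Y(s,v)=x+hs\,a(x)+\sqrt h\,b(x)v,\qquad c_{ij}=b_j\big(x+\sqrt h\,b_i(x)\big)-b_j(x).$$
The step is
$$\Psi_h(x,\zeta)=x+hT(a\circ Y)+\sqrt hR(b\circ Y)+\frac{\sqrt h}6\sum_{i,j,k}\big\{b_k(x+\sqrt h\,c_{ij})-b_k(x)\big\}H_{ijk}(w).\tag{3}$$
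Let $X^{h,\eta}$ be the result of $n/h$ such steps from $x_0$, and let $p(h,\eta)=\mathbb Ef^\eta(X^{h,\eta})$.

### 3.2 Multilevel Considerations

Take
$$h_l=2^{-l},\qquad \eta_l=h_l^{2/3},\qquad p_l=p(h_l,\eta_l),\qquad \kappa=\min\Big\{\frac{2r}3,\frac{7r-5}6\Big\}.$$
Then $\kappa>1$ exactly when $r>11/7$, and $\kappa=4/3$ when $r=2$.

Fix $l$ and write $h=h_l$, $\eta=\eta_l$, $\eta'=\eta_{l+1}$ and $M=n/h$. On the $k$th interval of length $h$, let $P_k$ be the transition kernel of one step and $P_k^+$ that of two half steps, both with smoothing width $\eta$. With $F_k=P_{k+1}\cdots P_Mf^\eta$,
$$p_{l+1}-p_l=\{p(h/2,\eta')-p(h/2,\eta)\}+\sum_{k=1}^MP_1^+\cdots P_{k-1}^+(P_k^+-P_k)F_k(x_0).\tag{4}$$

We represent $P_k^+-P_k$ by derivatives at random points. A *point functional* at $x$ is a map
$$\ell(F)=\sum_{j=1}^3\langle D^jF(x),\ell_j\rangle$$
with symmetric tensors $\ell_j$. Its norm is
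$$\|\ell\|=\big|(\ell_1,\ \eta^{r-2}\ell_2,\ \eta^{r-3}\ell_3)\big|,$$
so that $|\ell(f^\eta)|\le C\|\ell\|$ by (2). By the chain rule, $F\mapsto\ell(F\circ\Psi_h(\cdot,\zeta))$ is a point functional at $\Psi_h(x,\zeta)$. We call it the *transport* of $\ell$ through the step.

Our estimate $\Delta_l$ of (4) is the sum of two outputs.

1. Run two chains with step $h/2$ and widths $\eta'$ and $\eta$, using the same variables $\zeta$. Output $f^{\eta'}(X^{h/2,\eta'})-f^\eta(X^{h/2,\eta})$.
2. Draw $k$ uniformly from $\{1,\dots,M\}$ and make $2(k-1)$ half steps. From the point reached, generate the five point functionals of Lemma B.2, whose sum represents $P_k^+-P_k$. Transport each through the remaining $M-k$ steps and apply it to $f^\eta$. Output $M$ times the sum.

Each run, and each transport, is simulated under the importance distribution of Lemma A.2 and multiplied by its weight. This makes $\Delta_l$ surely bounded.

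### 3.3 Analysis

**Theorem 3.1.** *Let $d\ge7$, $n\ge1$ and $K\ge8$.*

1. *If an algorithm returns an exact draw from $\pi(d\theta)$ for every model in $\mathcal M_1$, then $\mathbb EN=\infty$ for some model in $\mathcal M_1$.*
2. *If an algorithm returns a non-negative unbiased estimate $\hat p$ of $p(\theta)$ for every model in $\mathcal M_1$ and every $\theta$, then $\mathbb E\hat p^{\,2}+\mathbb E[\hat pN]=\infty$ for some model and some $\theta$. For that model and $\theta$, a bounded $\hat p$ forces $\mathbb EN=\infty$, and $\hat p$ and $N$ cannot both be square integrable.*
3. *Consider exact samplers for the models in $\mathcal M_1$ with $b_\theta b_\theta^{\top}\ge\lambda^2I$. The smallest achievable worst-case value of $\mathbb EN$ tends to infinity as $\lambda\downarrow0$.*

*These statements remain true if the class is restricted to bounded coefficients, $X_0=0$, a two-point prior and one fixed smooth observation density.*

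The proof is in Section 4.

**Theorem 3.2.** *Let $11/7<r\le2$, and let $d,n,K$ be arbitrary. There are algorithms that produce each of the following with finite expected work, for every model in $\mathcal M_r$:*

1. *for any given $\theta$, an unbiased estimate of $p(\theta)$ with values in $[0,2K^n]$;*
2. *an exact draw from $\pi(d\theta)$;*
3. *an unbiased estimate of $\mathbb E_\pi[\varphi(\theta,X_{0:n})]$ with values in $[-1,2]$, for any measurable $\varphi$ with values in $[0,1]$ such that $\varphi(\theta,\cdot)\in\mathcal C^r(K)$ for all $\theta$.*

*The expected work is bounded in terms of $d,n,K,r$ and the moments in (A3).*

*Proof.* By Proposition A.1, $p_l\to\mathbb Ef(X_n)$, and $\Delta_l$ is unbiased for $p_{l+1}-p_l$. It has expected work at most $C2^l$ and satisfies $|\Delta_l|\le C(1+|x_0|^2)^q2^{-\kappa l}$.

Draw $L\ge l_0$ with probabilities $\mathsf p_l=(1-2^{-\kappa})2^{-\kappa(l-l_0)}$, and set
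$$\hat f=f^{\eta_{l_0}}\big(X^{h_{l_0},\eta_{l_0}}\big)+\Delta_L/\mathsf p_L,$$
where the first term is simulated without weights. Then $\mathbb E\hat f=\mathbb Ef(X_n)$, and
$$|\Delta_L/\mathsf p_L|\le C(1+|x_0|^2)^q2^{-\kappa l_0}.$$
Given $\epsilon\in(0,1]$, take the smallest $l_0\ge0$ that makes the right side at most $\epsilon$. Then
$$\inf f-\epsilon\le\hat f\le\sup f+\epsilon.$$
Since $\kappa>1$, the expected work is at most
$$C2^{l_0}\sum_{j\ge0}2^{(1-\kappa)j}\le C(1+|x_0|^2)^q/\epsilon.$$

For part 1, draw $X_0$ from $\mu_\theta$, and take $f=\prod_kg_\theta(x_k,y_k)$ and $\epsilon=K^{-n}$. By (A1)–(A2), $f\in\mathcal C^r(C)$ and $K^{-n}\le f\le K^n$. The estimate therefore lies in $[0,2K^n]$. By (A3), its expected work is bounded uniformly in $\theta$.

For part 2, draw $\theta$ from $\pi_0$, compute this estimate $\hat p$, and accept with probability $\hat p/(2K^n)$. Repeat until acceptance. Given $\theta$, the acceptance probability is $p(\theta)/(2K^n)\ge K^{-2n}/2$. The output thus has law $\pi$, and Wald's identity bounds the expected work.

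For part 3, adjoin to $\theta$ a bit $B$ with a uniform prior. Multiply $f$ by $(1+\varphi)/3$ if $B=1$, and by $(2-\varphi)/3$ if $B=0$. Use the same sampler with $\epsilon=K^{-n}/3$. The accepted bit has mean $(1+\mathbb E_\pi\varphi)/3$, so we return $3B-1$. ∎

### 3.4 A Return to Multilevel Considerations

**Corollary 3.1 (Cost).** *Under the assumptions of Theorem 3.2, part 3, $\mathbb E_\pi\varphi$ can be estimated without bias and with mean square error at most $\epsilon^2$, using expected work $\mathcal O(\epsilon^{-2})$.*

Indeed, it suffices to average $\lceil 9/(4\epsilon^2)\rceil$ independent outputs. No burn-in or mixing condition is involved, and Hoeffding's inequality gives confidence intervals at every sample size.

**Corollary 3.2 (Integer smoothness).** *Let $d\ge7$, $K\ge8$ and $k\ge1$. Consider the models in $\mathcal M_1$ whose coefficients and observation densities have continuous derivatives of orders $1,\dots,k$ bounded by $K$. An exact sampler of $\pi(d\theta)$ with finite expected work on every such model exists if and only if $k\ge2$.*

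This holds because the class equals $\mathcal M_1$ for $k=1$ and is contained in $\mathcal M_2$ for $k\ge2$.

We have not settled the range $1<r\le11/7$, or the case $r=1$ in dimension below seven. The lower bound uses a deterministic initial state, and it does not exclude unbounded unbiased estimators of finite expected cost. Our constants grow at least exponentially in $d$ and $n$, and we make no claim of practical efficiency.

## 4 A Hard Family of Models

This section proves Theorem 3.1. It is independent of the method above and reuses some letters. We take $d=7$; any further coordinates are left idle.

### 4.1 The diffusion

Let $\Theta=\{0,1\}$ with the uniform prior. Write the state as $(c,z,w,u,v)$, with $w\in\mathbb R^3$ and the other components scalar. Starting from zero, let
$$dc=dt,\qquad dz=\alpha(c)\,dt,\qquad dw=dB,\qquad du=\theta\,\sigma(z,w)\,dB',\qquad dv=\rho(u)\,dt.$$
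Here $B$ and $B'$ are independent Brownian motions, so the matrix $b_\theta$ is diagonal. The function $\rho$ will satisfy $0\le\rho\le1$ and $\rho(0)=0$.

Observations take values in $\{0,1,2\}$, with
$$g(x,0)=\tfrac14+\tfrac18\sin v,\qquad g(x,1)=\tfrac14-\tfrac18\sin v,\qquad g(x,2)=\tfrac12.$$
The data are $y_1=1$ and $y_k=2$ for $k\ge2$. Then
$$2^np(0)=\tfrac12,\qquad 2^np(1)=\tfrac12-\tfrac14\mathbb E\sin v_1.$$
Here and below, expectations of the state refer to $\theta=1$.

Let $\tau(\alpha,\sigma)$ denote either $2^np(1)$ or $\pi(\{1\})$. Since $v_1\in[0,1]$, we have $\sin v_1\ge v_1/2$. In both cases it follows that
$$\tau(\alpha,0)-\tau(\alpha,\sigma)\ge\mathbb Ev_1/16.\tag{5}$$

### 4.2 Choice of the coefficients

**The drift $\alpha$.** Choose smooth functions $\alpha_i\ge0$, $i\ge1$, with disjoint compact supports in $(0,1/2)$. Require that $\alpha_i$ and its first $i+1$ derivatives be bounded by $2^{-i}$, and that $\gamma_i=\int\alpha_i$ be positive and decreasing. With $\omega_i$ i.i.d. uniform on $[0,1]$, put
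$$\alpha=\sum_i\omega_i\alpha_i,\qquad z_*=\sum_i\omega_i\gamma_i.$$
Then $\alpha$ is smooth and $z_t=z_*$ for $t\ge1/2$.

**The scales.** Let $m_1=1$. Given $m_j$, choose an integer $m_{j+1}\ge2m_j$ so large that $\delta_j=m_{j+1}^{-1/2}$ satisfies
$$2m_j^3\delta_j\le4^{-j}\gamma_{m_j}.\tag{6}$$

**The drift $\rho$.** On $[0,\infty)$, let $\rho'$ be continuous with values in $[0,1]$, zero at $0$ and on $[1,\infty)$, and non-decreasing on $[0,1/2]$. Require $\rho'(\delta_j^2/2)=1/j$ for all $j$. Integrate from $\rho(0)=0$ and extend evenly. Then $\rho$ is continuously differentiable, non-decreasing in $|u|$ and bounded by one, and
$$\rho(\delta_j^2)\ge\delta_j^2/(2j).\tag{7}$$

**The perturbation $\sigma$.** Fix a smooth function $\chi$ with compact support in $(-1,1)\times(0,1)^3$, such that $0\le\chi\le1$, $|D\chi|\le1$ and $\chi(0,\cdot)\not\equiv0$. For $\delta=\delta_j$, let
$$\sigma_j(z,w)=\delta\sum_{\nu\in\mathbb Z^3}\varepsilon_\nu\,\chi\Big(\frac{z-z_*}\delta,\ \frac{w-o}\delta-\nu\Big).$$
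The shift $o$ is uniform on $[0,\delta]^3$. The marks $\varepsilon_\nu$ are i.i.d. Bernoulli with mean $\delta^2$, independent of $o$.

Every realization of the model, with $\sigma=0$ or $\sigma=\sigma_j$, has bounded coefficients and belongs to $\mathcal M_1$.

### 4.3 Results

Fix an algorithm. Write $\mathbb P_\alpha$ and $\mathbb E_\alpha$ for its run on the model $(\alpha,0)$. Call an evaluation *$j$-close* if its $z$-coordinate is within $\delta_j$ of $z_*$. Let $A_j$ be the event that one of the first $m_j$ evaluations is $j$-close.

**Lemma 4.1.** *The quantity $S(\alpha)=\sum_jm_j\mathbb P_\alpha(A_j)^{1/2}$ has mean at most one over $\alpha$.*

*Proof.* Reveal $\omega_i$ whenever the algorithm evaluates at a point whose $c$-coordinate lies in the support of $\alpha_i$. The revealed variables determine all answers, including derivatives.

Before the $t$th evaluation, at most $t-1$ variables have been revealed. Given these and the algorithm's random seed, the others are still independent and uniform, and one of them has index at most $t$. So $z_*$ has a conditional density bounded by $1/\gamma_t$. The $t$th evaluation is therefore $j$-close with probability at most $2\delta_j/\gamma_t$.

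By (6), the mean of $\mathbb P_\alpha(A_j)$ is at most $2m_j\delta_j/\gamma_{m_j}\le4^{-j}m_j^{-2}$. Apply Jensen's inequality and sum over $j$. ∎

The same density bound shows that, for almost every $\alpha$, an algorithm outputs $z_*$ with probability zero. This remains so with $\rho=0$, when all coefficients are smooth. It explains why Theorem 3.2 does not sample the hidden states.

**Lemma 4.2.** *There is a constant $c_0>0$ such that, for all $\alpha$ and $j$, the mean of $\tau(\alpha,0)-\tau(\alpha,\sigma_j)$ over the marks and the shift is at least $c_0\delta_j^2/j$.*

*Proof.* Write $\delta=\delta_j$ and
$$Q=\int_{1/2}^{3/4}\sigma_j(z_*,w_t)^2\,dt.$$
In this proof, expectations include the marks and the shift. Averaging over the shift gives
$$\mathbb EQ=\tfrac14\delta^4\int\chi(0,w)^2\,dw.$$

Two points $w,w'$ both lie in marked cubes with probability at most $\delta^2\mathbf 1\{|w-w'|\le2\delta\}+\delta^4$. In three dimensions, $\int_0^\infty\mathbb P(|B_t|\le2\delta)\,dt\le C\delta^2$. Since $\sigma_j\le\delta$, we obtain $\mathbb EQ^2\le C\delta^8$. By the Paley–Zygmund inequality, $Q\ge\mathbb EQ/2$ with probability bounded away from zero.

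Given $\sigma_j$ and $B$, the variable $u_t$ is centred Gaussian, with variance at least $Q$ when $t\ge3/4$. Hence $\mathbb P(|u_t|\ge\delta^2)\ge c_1$ for $t\in[3/4,1]$, where $c_1>0$ depends only on $\chi$. Thus $\mathbb Ev_1\ge c_1\rho(\delta^2)/4$. Now use (5) and (7). ∎

*Proof of Theorem 3.1.* In part 1, let $\hat\tau$ be the indicator that the sampler returns $1$. In part 2, let $\hat\tau=2^n\hat p$, computed at $\theta=1$. Either way, $\hat\tau$ is non-negative and unbiased for $\tau$ on every model of the family.

Fix $\alpha$ and $j$. Run the algorithm with the same seed on $(\alpha,0)$ and on $(\alpha,\sigma_j)$. The runs agree unless the first one evaluates at a point of the support of $\sigma_j$. Since the second output is non-negative,
$$\tau(\alpha,0)-\tau(\alpha,\sigma_j)\le\mathbb E_\alpha\big[\hat\tau\,;\ \text{some evaluation lies in the support of }\sigma_j\big].$$

The first run does not depend on the marks or the shift. Let $N_j$ be its number of $j$-close evaluations. Each of these lies in the support with probability at most $\delta_j^2$, and no other evaluation can. Given the run, the event above thus has probability at most $\min(1,\delta_j^2N_j)$. Averaging, using Lemma 4.2 and dividing by $\delta_j^2$, we get
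$$c_0/j\le\mathbb E_\alpha[\hat\tau\min(N_j,m_{j+1})].$$

On $\{N\le m_j\}$ we have $N_j\le m_j\mathbf 1_{A_j}$. By the Cauchy–Schwarz inequality,
$$c_0/j\le\mathbb E_\alpha\big[\hat\tau\min(N,m_{j+1})\,;\,N>m_j\big]+m_j\,\mathbb P_\alpha(A_j)^{1/2}(\mathbb E_\alpha\hat\tau^2)^{1/2}.$$
Because $m_{j+1}\ge2m_j$,
$$\sum_j\min(N,m_{j+1})\mathbf 1\{N>m_j\}\le3N.$$
Hence, for every $j_0$,
$$c_0\sum_{j\le j_0}\frac1j\le3\,\mathbb E_\alpha[\hat\tau N]+S(\alpha)\,(\mathbb E_\alpha\hat\tau^2)^{1/2}.\tag{8}$$
By Lemma 4.1, $S(\alpha)$ is finite for almost every $\alpha$. Letting $j_0\to\infty$ proves part 2. It also proves part 1, where $\hat\tau\le1$.

For part 3, add $\lambda I$ to $b_\theta$ in every model of the family. As $b_\theta$ is diagonal and non-negative, the new models have the required ellipticity, and they belong to $\mathcal M_1$ for small $\lambda$. By Gronwall's inequality, $\tau$ changes by at most $C\lambda$, uniformly over the family.

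Given $j_0$, Lemma 4.2 therefore holds for $j\le j_0$ with $c_0/2$ in place of $c_0$, once $\lambda$ is small enough. Lemma 4.1 is unchanged. Averaging (8) over $\alpha$ shows that every exact sampler has
$$3\sup_\alpha\mathbb E_\alpha N\ge\frac{c_0}2\sum_{j\le j_0}\frac1j-1.$$
Since $j_0$ is arbitrary, part 3 follows. ∎

## Appendix A: Technical Results

We return to the notation of Section 3. The symbol $P(\zeta)$ denotes a bound $C(1+|\zeta|^2)^C$, with $C$ an integer that may change from line to line.

**Proposition A.1.** *Let $1<r\le2$. Then $p_l\to\mathbb Ef(X_n)$. There are constants $C$ and $q$ such that, for all $l$ and $x_0$,*
$$\mathbb E\Delta_l=p_{l+1}-p_l,\qquad|\Delta_l|\le C(1+|x_0|^2)^qh_l^\kappa\quad\text{surely},$$
*and $\Delta_l$ has expected work at most $C/h_l$.*

The proof uses the next two lemmas and Lemma B.2.

**Lemma A.1.** *Write (3) as $\Psi_h=x+h\mathsf a+\sqrt h\,\mathsf b$, where $\mathsf a=T(a^\eta\circ Y)$. Then $\mathbb E\,\mathsf b(x,\zeta)=0$. For $\mathsf u\in\{\mathsf a,\mathsf b\}$, with derivatives taken in $x$,*
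$$|\mathsf u|\le P(\zeta)(1+|x|),\qquad|D\mathsf u|\le P(\zeta),\qquad|D^j\mathsf u|\le P(\zeta)\eta^{r-j}\quad(j=2,3).$$
*Replacing $\eta$ by $\eta'\le\eta$ changes $\mathsf u$ by at most $P(\zeta)\eta^r$.*

*Proof.* The rule $R$ is centred by Lemma B.1. The polynomials $H_{ijk}(w)$ are centred, and their coefficients in (3) do not depend on $\zeta$. So $\mathsf b$ is centred.

Both $\mathsf a$ and $\mathsf b$ are built from the identity, $a^\eta$ and $b^\eta$ by a bounded number of compositions and linear combinations. The coefficients are bounded by $P(\zeta)$ and do not depend on $x$. The displayed bounds hold for these three maps by (2). They are preserved under composition by the chain rule, because $\eta^{2(r-2)}\le\eta^{r-3}$. The last assertion follows in the same way from the first bound in (2) and the Lipschitz property. ∎

In particular, differentiation under the expectation shows that each $F_k$ has bounded continuous derivatives of orders one to three, and that $\mathbb ED^j\mathsf b=0$ for $j\le3$.

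**Lemma A.2.** *Consider a chain driven by at most $2n/h$ independent copies of $\zeta$, and a vector $\Xi$ computed from its state. Suppose that each step changes $\Xi$ by $\mathsf m(\zeta)+\mathsf e(\zeta)$. Both functions may depend on the current state, and they and the step can be evaluated with bounded work. Assume that*
$$\mathbb E\,\mathsf m=0,\qquad|\mathsf m|\le\sqrt h\,P(\zeta)(1+|\Xi|),\qquad|\mathsf e|\le h\,P(\zeta)(1+|\Xi|).$$
*For each integer $q\ge1$, the chain can be simulated under an equivalent law, with expected work at most $C_q/h$, so that the importance weight $\varpi$ satisfies*
$$\varpi\,(1+|\Xi_{\rm end}|^2)^q\le C_q(1+|\Xi_{\rm start}|^2)^q\quad\text{surely}.$$

*Proof.* Let $V(\Xi)=(1+|\Xi|^2)^q$. Taylor's formula gives a fixed polynomial $P_1(\zeta)$ such that
$$0<\frac{V(\Xi+\mathsf m+\mathsf e)}{V(\Xi)}\le G(\zeta):=1+\frac{DV(\Xi)\,\mathsf m(\zeta)}{V(\Xi)}+hP_1(\zeta).$$
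The mean $\mathbb EG=1+h\,\mathbb EP_1$ is known.

At each step, draw $\zeta$ from its original law multiplied by $G/\mathbb EG$. Since $G\le P(\zeta)$, this can be done by rejection from the law in which all Gaussian variances are doubled. The expected number of trials is bounded.

The step multiplies the weight by $\mathbb EG/G(\zeta)$. It therefore multiplies $\varpi V(\Xi)$ by at most $1+h\,\mathbb EP_1$. There are at most $2n/h$ steps. ∎

*Proof of Proposition A.1.* We specify the three uses of Lemma A.2 in the definition of $\Delta_l$.

*The two smoothing widths.* Let $\Xi$ be the difference of the two chains divided by $\eta^r$. Let $\mathsf m$ be the contribution of their $\mathsf b$-terms and $\mathsf e$ that of their $\mathsf a$-terms. Lemma A.1 verifies the hypotheses, and $\Xi_{\rm start}=0$. The difference of the terminal values is at most $C\eta^r(1+|\Xi_{\rm end}|)$. After weighting, the first output is therefore bounded by $C\eta^r\le Ch^\kappa$.

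*The run up to step $k$.* Let $\Xi$ be the state, and take $q$ from Lemma B.2. If the run ends at $x$, its weight $\varpi_0$ satisfies
$$\varpi_0(1+|x|^2)^q\le C(1+|x_0|^2)^q.$$
Hence each of the five functionals satisfies $\varpi_0\|\ell\|\le C(1+|x_0|^2)^qh^{1+\kappa}$.

*The transports.* By linearity we may normalize to $\|\ell\|=1$. Transport through $\Psi=\Psi_h(\cdot,\zeta)$ acts by
$$\begin{aligned}
\ell_1&\mapsto D\Psi\,\ell_1+D^2\Psi\,\ell_2+D^3\Psi\,\ell_3,\\
\ell_2&\mapsto(D\Psi)^{\otimes2}\ell_2+3\,\mathrm{Sym}\{(D^2\Psi\otimes D\Psi)\ell_3\},\\
\ell_3&\mapsto(D\Psi)^{\otimes3}\ell_3.
\end{aligned}$$
Take $\Xi=(\ell_1,\eta^{r-2}\ell_2,\eta^{r-3}\ell_3)$, substitute $\Psi=x+h\mathsf a+\sqrt h\,\mathsf b$, and expand. Let $\mathsf m$ collect the terms with exactly one factor $D^j\mathsf b$ and no factor $D^j\mathsf a$. These terms are centred and carry $\sqrt h$. Every other term in the increment carries at least a factor $h$.

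By Lemma A.1, the powers of $\eta$ are absorbed by the scaling in $\Xi$. For the term taking $\ell_3$ to $\ell_2$, this again uses $\eta^{2(r-2)}\le\eta^{r-3}$. So Lemma A.2 applies. The weighted value of the transported functional at $f^\eta$ is an unbiased estimate of $\ell(F_k)$, bounded by $C\|\ell\|$.

After multiplication by $M=n/h$, the second output is bounded by $C(1+|x_0|^2)^qh^\kappa$. Unbiasedness follows from (4) and Lemma B.2. There are seven runs in all, so the expected work is at most $C/h$.

*Convergence.* By Lemma A.1, the unweighted chain has moments of every order bounded uniformly in $h$ and $\eta$. Compare (3) with the Euler step for $a^\eta,b^\eta$ with increment $\sqrt h\,w$. The difference is a centred term of size $h$ plus a term of size $h^{3/2}$, up to polynomial factors in $|x|$ and $|\zeta|$. The discrete Gronwall inequality shows that the two chains differ by $\mathcal O(\sqrt h)$ in $L^2$. The usual Euler error and stability bounds [15], together with (2), give $p(h,\eta)-\mathbb Ef(X_n)=\mathcal O(\sqrt h+\eta^r)$. ∎

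## Appendix B: Coupling One Step with Two Half Steps

Let $\zeta^1,\zeta^2$ be independent copies of $\zeta$. Superscripts $1$ and $2$ mark the variables and rules built from them. For the full step take $w=(w^1+w^2)/\sqrt2$, and draw the other components of $\zeta$ independently. Put
$$J^+=\tfrac12(J^1+J^2+w^1\otimes w^2),$$
$$H^+=\tfrac16H(w^1)+J^1\otimes w^2+w^1\otimes J^2+\tfrac16H(w^2).$$

**Lemma B.1.**

1. *For Lipschitz $\psi$ and a standard Brownian motion $B$,*
$$\mathbb E[T(\psi)\mid w]=\mathbb E\Big[\int_0^1\psi(t,B_t)\,dt\Bigm|B_1=w\Big],$$
$$\mathbb E[R(\psi)\mid w]=\mathbb E\Big[\int_0^1\psi(t,B_t)\,dB_t\Bigm|B_1=w\Big].$$
2. *Given $w$, the matrices $J^+$ and $J$ have the same first and second moments.*
3. $\mathbb E[H^+\mid w]=2^{3/2}H(w)/6$.

*Proof.* (1) Given $U$ and $w$, the vector $v$ has the law of $B_s$ given $B_1=w$. Also $|ds|=2U\,dU$. This proves the formula for $T$.

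The Brownian bridge has drift $(w-B_t)/(1-t)$, so the conditional mean of the Itô integral is
$$\int_0^1\mathbb E\Big[\psi(t,B_t)\frac{w-B_t}{1-t}\Bigm|B_1=w\Big]dt.$$
Since $(w-v)/(1-s)=v'/U$, this equals $\mathbb E[2\psi(s,v)v'\mid w]$. Apply this identity to $\psi$ minus its affine part $\psi_0+\sum_iv_i\psi_i$. For the affine part use
$$\mathbb E\Big[\int_0^1B^i\,dB^j\Bigm|B_1=w\Big]=\tfrac12(w_iw_j-\delta_{ij})=\mathbb E[J_{ij}\mid w].$$

(2) Both matrices have symmetric part $\frac12(ww^\top-I)$. Write $x\wedge x'=x\otimes x'-x'\otimes x$ and $\bar w=(w^1-w^2)/\sqrt2$. If $A^1,A^2$ are the antisymmetric parts of $J^1,J^2$, that of $J^+$ is
$$\tfrac12A^1+\tfrac12A^2+\tfrac14\bar w\wedge w.$$
Given $w$, these three terms are centred and uncorrelated.

Let $\Gamma(x)$ be the covariance of $z'\wedge x$, and $\Gamma_0$ that of $\Lambda$. As $\Gamma$ is quadratic, $\Gamma(w^1)+\Gamma(w^2)=\Gamma(w)+\Gamma(\bar w)$. Moreover $\mathbb E\Gamma(\bar w)=2\Gamma_0$. The conditional covariance of $J^+$ is therefore
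$$\frac{\Gamma(w)+4\Gamma_0}{48}+\frac{\Gamma(w)}{16}=\frac{\Gamma(w)+\Gamma_0}{12},$$
which is that of $J$.

(3) Conditioning on $(w^1,w^2)$ turns $H^+$ into a sum of four cubic Wick products, with coefficients $\frac16,\frac12,\frac12,\frac16$. Conditioning a Wick product on $w$ replaces each factor $w^1$ or $w^2$ in it by $w/\sqrt2$. The result is $2^{-3/2}\cdot\frac43H(w)=2^{3/2}H(w)/6$. ∎

**Lemma B.2.** *Let $\eta=h^{2/3}$. There are constants $C$ and $q$ such that, for every $x$, one can generate with bounded work five point functionals $\ell^1,\dots,\ell^5$ satisfying*
$$\|\ell^i\|\le C(1+|x|^2)^qh^{1+\kappa}\quad\text{surely},\qquad\mathbb E\sum_{i=1}^5\ell^i(F)=(P_k^+-P_k)F(x).$$
*The identity holds for every $F$ with bounded continuous derivatives of orders one to three.*

*Proof.* Write $a,b$ for $a^\eta,b^\eta$. Until the last step we use only that they belong to $\mathcal C^r(C)$. The notation $O(h^\gamma)$ means a quantity bounded by $h^\gamma$ times a fixed polynomial in $|x|,|\zeta|,|\zeta^1|,|\zeta^2|$. Put
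$$t=h/2,\qquad x'=\Psi_t(x,\zeta^1),\qquad\Psi^+=\Psi_t(x',\zeta^2),\qquad\Psi=\Psi_h(x,\zeta),$$
$$\bar x=x+ha(x)+\sqrt h\,b(x)w,\qquad\xi=\Psi-\bar x,\qquad\xi^+=\Psi^+-\bar x.$$
For a matrix $A$ and a tensor $A'$ of order three, define
$$L[A]=\sum_{i,j}Db_j(x)b_i(x)A_{ij},\qquad L'[A']=\sum_{i,j,k}Db_k(x)Db_j(x)b_i(x)A'_{ijk}.$$
Evaluating these coefficients at $x'$ instead of $x$ changes them by $O(h^{(r-1)/2})$.

*Step 1: expansions.* We have $c_{ij}=\sqrt h\,Db_j(x)b_i(x)+O(h^{r/2})$. The expression in braces in $R(b\circ Y)$ is $O(h^{r/2})$. The last term of (3) equals
$$\tfrac16h^{3/2}L'[H(w)]+O(h^{1+r/2}).\tag{9}$$
Also
$$\sqrt t\,\{b(x')-b(x)\}v=tL[w^1\otimes v]+O(h^{(1+r)/2})|v|\qquad(v\in\mathbb R^d).$$
Applying these expansions to the full step and to each half step gives
$$\xi=hL[J]+O(h^{(1+r)/2}),\qquad\xi^+=hL[J^+]+O(h^{(1+r)/2}).\tag{10}$$

Let $Y^1$ and $Y'$ be the maps $Y$ used in the first and second half steps. Define also
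$$Y^2(s,v)=x+t(1+s)a(x)+\sqrt t\,b(x)(w^1+v),\qquad E(s,v)=tL[J^1+w^1\otimes v].$$
At every point used by $T^2$ and $R^2$, the same expansions give $Y'-Y^2=E+O(h^{(1+r)/2})$. There $E=O(h)$ and $Y^2-x=O(h^{1/2})$. By the Hölder continuity of the derivatives,
$$u\circ Y'-u\circ Y^2=Du(x)E+O(h^{(1+r)/2})\qquad(u=a,b).\tag{11}$$

*Step 2: the mean.* Set
$$\mathsf d_0=t\,T^2\big(a\circ Y'-a\circ Y^2-Da(x)E\big).$$
By (11), $\mathsf d_0=O(h^{(3+r)/2})$.

All the $\mathsf b$-terms are centred. So is $T^2(Da(x)E)$, because $J^1$ and $w^1$ are centred and independent of $\zeta^2$. By Lemma B.1(1), $hT(a\circ Y)$ has the same mean as $tT^1(a\circ Y^1)+tT^2(a\circ Y^2)$. Therefore
$$\mathbb E\mathsf d_0=\mathbb E[\xi^+-\xi].$$

*Step 3: the conditional mean.* Define
$$\Sigma=x+hT(a\circ Y)+\sqrt hR(b\circ Y)+\tfrac16h^{3/2}L'[H(w)],$$
$$\Sigma^+=x+\sum_{i=1}^2\big\{tT^i(a\circ Y^i)+\sqrt tR^i(b\circ Y^i)\big\}+t^{3/2}L'[H^+].$$
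By (9), $\Psi-\Sigma=O(h^{1+r/2})$.

Since $E$ is affine in $v$ and does not depend on $s$,
$$R^2(Db(x)E)=tL'[J^1\otimes w^2+w^1\otimes J^2].$$
Also $tT^2(a\circ Y'-a\circ Y^2)=O(h^2)$, and $h^2\le h^{1+r/2}$. Together with (11), and with (9) for each half step, this gives $\Psi^+-\Sigma^+=O(h^{1+r/2})$.

Now $\Sigma$ and $\Sigma^+$ have the same conditional mean given $w$. For their last terms this is Lemma B.1(3). By Lemma B.1(1) and the tower property, the $T$- and $R$-terms in each of them have conditional mean
$$\mathbb E\Big[\int_0^ha(\bar Y_u)\,du+\int_0^hb(\bar Y_u)\,dW_u\Bigm|W_h=\sqrt h\,w\Big],\qquad\bar Y_u=x+ua(x)+b(x)W_u.$$
Thus $\mathsf d_1=(\Psi^+-\Sigma^+)-(\Psi-\Sigma)$ satisfies
$$\mathsf d_1=O(h^{1+r/2}),\qquad\mathbb E[\mathsf d_1\mid w]=\mathbb E[\xi^+-\xi\mid w].$$

*Step 4: the conditional second moment.* Set
$$\mathsf d_2=(\xi^+)^{\otimes2}-(hL[J^+])^{\otimes2}-\xi^{\otimes2}+(hL[J])^{\otimes2}.$$
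By (10) and Lemma B.1(2),
$$\mathsf d_2=O(h^{(3+r)/2}),\qquad\mathbb E[\mathsf d_2\mid w]=\mathbb E[(\xi^+)^{\otimes2}-\xi^{\otimes2}\mid w].$$

*Step 5: the functionals.* Expand $F$ to second order about $\bar x$, with integral remainder. Since $\bar x$ is a function of $w$, Steps 3 and 4 let us replace the first- and second-order differences by $\mathsf d_1$ and $\mathsf d_2$ inside the expectation. Next write $DF(\bar x)$ as $DF(x)$ plus an integral of $D^2F$, and use $\mathbb E\mathsf d_1=\mathbb E\mathsf d_0$. With $V$ independent and uniform on $[0,1]$, we obtain
$$\begin{aligned}
\mathbb E[F(\Psi^+)-F(\Psi)]=\mathbb E\Big[\,&\langle DF(x),\mathsf d_0\rangle+\big\langle D^2F(x+V(\bar x-x)),(\bar x-x)\otimes\mathsf d_1\big\rangle+\tfrac12\langle D^2F(\bar x),\mathsf d_2\rangle\\
&+\tfrac12(1-V)^2\big\langle D^3F(\bar x+V\xi^+),(\xi^+)^{\otimes3}\big\rangle\\
&-\tfrac12(1-V)^2\big\langle D^3F(\bar x+V\xi),\xi^{\otimes3}\big\rangle\Big].
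\end{aligned}$$
After symmetrization, these are five point functionals, each computable with bounded work. The first three have norm
$$\eta^{r-2}O(h^{(3+r)/2})=O(h^{1+(7r-5)/6}).$$
The last two have norm
$$\eta^{r-3}O(h^3)=O(h^{1+2r/3}).$$

Finally, draw the underlying independent Gaussian variables with doubled variance, and multiply each functional by the density ratio. The expectation is unchanged. The Gaussian decay of the ratio absorbs the polynomial factors in $\zeta,\zeta^1,\zeta^2$, which leaves the stated sure bound. ∎
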